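\documentclass[12pt]{amsart}
\usepackage{a4wide,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ncal}{\mathcal{N}}

\title{Recovering a random $p$-adic Gaussian from its entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A centered non-degenerate real Gaussian is determined, up to the signs of its coordinates, by the entropies of its marginals. We ask whether a typical Gaussian measure on $\Q_p^d$ can be recovered in the same way, up to multiplying coordinates by units, when $p$ is fixed and $d\to\infty$. Such a measure is given by a lattice. For a uniformly random lattice between $p^m\Z_p^d$ and $\Z_p^d$, with $m\sim\theta d\log_p2$, the answer depends on the parity of $d$. For even $d$ the probability of recovery tends to $1$ if $\theta<1$ and to $0$ if $\theta>1$. For odd $d$ it tends to $2/\theta-2$ when $2/3\le\theta\le1$. We deduce this from a sharp threshold for random lattices with prescribed elementary divisors. That threshold holds when the smallest and the largest divisor each have multiplicity proportional to $d$ and the number of other divisors is bounded.
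\end{abstract}

\maketitle

\section{Introduction and notation}

El Maazouz \cite{EM} defined the entropy map for Gaussian measures over local fields, and asked what can be said about its fibers \cite[Problem 4.5]{EM}. Here we study the fiber through a random point in high dimension, and ask when it is as small as the symmetries allow. The question is suggested by the real case, which we recall first.

\subsection{Recovering real Gaussian distributions}
The entropies of the marginals of a non-degenerate real Gaussian carry the same information as the principal minors of its covariance matrix. Two real symmetric matrices with equal principal minors are conjugate by a diagonal matrix of signs \cite{ES,RKT}. So the entropies determine a centered Gaussian, up to multiplying its coordinates by scalars of absolute value one.

\subsection{Main results}
Fix a prime $p$. A non-degenerate Gaussian measure on $\Q_p^d$ is the uniform measure on a lattice $\Lambda=A\Z_p^d$, where $A\in\GL_d(\Q_p)$; see \cite{Ev}. Its \emph{entropy vector} is $H(\Lambda)=(h_I(\Lambda))_{I\subset[d]}$, where
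\begin{equation}\label{eq:h}
h_I(\Lambda)=\min_{|J|=|I|}\val\det A_{I\times J}.
\end{equation}
We call $\Lambda$ \emph{identifiable} if every lattice $\Lambda'\subset\Q_p^d$ with $H(\Lambda')=H(\Lambda)$ equals $D\Lambda$ for some diagonal matrix $D\in\GL_d(\Z_p)$. A lattice has $2^d$ entropies and about $d^2$ parameters, but each entropy records only a valuation. Our first result says how many $p$-adic digits this is worth.

\begin{theorem}\label{thm:uniform}
Let $m=m(d)\ge1$ be integers with $m/(d\log_p2)\to\theta\in[0,\infty)$. Choose $\Lambda$ uniformly among the lattices with $p^m\Z_p^d\subset\Lambda\subset\Z_p^d$. As $d\to\infty$, the probability that $\Lambda$ is identifiable tends to
\[
\begin{cases}1&\text{if }\theta<1,\\ 0&\text{if }\theta>1\end{cases}
\quad\text{along even $d$,}\qquad
\begin{cases}1&\text{if }\theta\le2/3,\\ 2/\theta-2&\text{if }2/3\le\theta\le1,\\ 0&\text{if }\theta\ge1\end{cases}
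\quad\text{along odd $d$.}
\]
\end{theorem}

The parity enters through the elementary divisors. Every lattice has the form $Up^\lambda\Z_p^d$ with $U\in\GL_d(\Z_p)$, $p^\lambda=\diag(p^{\lambda_1},\dots,p^{\lambda_d})$ and $\lambda_1\le\dots\le\lambda_d$. We call $\lambda$ its \emph{spectrum}. Taking $U$ Haar distributed gives the \emph{random lattice with spectrum $\lambda$}. When $\lambda_1=0$ and $\lambda_d=m$ we put
\[
\kappa(\lambda)=m+\sum_{j=1}^d\min(\lambda_j,\,m-\lambda_j).
\]
An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(d^{-c})$ for every $c>0$.

\begin{theorem}\label{thm:main}
Fix an integer $e\ge0$ and reals $\rho,\varepsilon>0$. Let $\lambda$ be a spectrum with $\lambda_1=0$ and $\lambda_d=m\ge1$. Assume that it has $r\ge\rho d$ entries equal to $0$, at least $\rho d$ entries equal to $m$, and at most $e$ other entries. Let $\Lambda$ be the random lattice with spectrum $\lambda$. Then, uniformly in $\lambda$:
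\begin{enumerate}
\item[(a)] if $\kappa(\lambda)\le\log_p\binom dr-\varepsilon d$, then w.o.p. $\Lambda$ is identifiable;
\item[(b)] if $\kappa(\lambda)\ge\log_p\binom dr+\varepsilon d$, then w.o.p. $\Lambda$ is not identifiable.
\end{enumerate}
\end{theorem}

Thus a single entry equal to $m/2$ lowers the critical value of $m$ by a third. Part (b) follows from a bound which allows any number of intermediate entries (Theorem \ref{thm:above}).

These are also statements about phase retrieval. If $X$ is uniform on $\Lambda$ and $v\in\Z^d$, then by \cite[Theorem 3.5]{EM}
\[
-\log_p\Prob(\val X\ge v)=\max_{I\subset[d]}\Big(\sum_{i\in I}v_i-h_I(\Lambda)\Big).
\]
The term $I$ dominates when $v$ is very positive on $I$ and very negative elsewhere. So knowing $H(\Lambda)$ is the same as knowing the law of $(|X_1|,\dots,|X_d|)$.

Later work on the entropy map has concentrated on its image. Al Ahmadieh, Rinc\'on, Vinzant and Yu \cite{ARVY} relate the image to the tropical flag variety when the residue field is infinite. Over $\mathbb C((t))$ the fibers are the GGMS strata of the affine Grassmannian, studied by Kamnitzer \cite{Ka}. For $m=1$ our question is whether a random matroid is uniquely representable over $\F_p$. That case is close to \cite{BL,GW,AY} and we claim no novelty for it. We know of no earlier threshold for growing $m$. The proof uses two classical tools, von Staudt's construction of addition from incidences and Hensel's lemma. The main difficulty is that near the threshold the informative entropies are exponentially rare, so they cannot be found in configurations of bounded size.

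Section \ref{sec:back} collects background, and Section \ref{sec:above} proves Theorem \ref{thm:main}(b). In Section \ref{sec:rich} we detect perturbations of a lattice by minors that vanish to low order. In Section \ref{sec:deep} we show that enough of these minors vanish to high order. Section \ref{sec:below} completes the proofs.

\section{Background on lattices and their entropies}\label{sec:back}

\subsection{Notation}
A bar denotes reduction modulo $p$, and a vector $u$ is \emph{primitive} if $\bar u\ne0$. We write $\langle\cdot,\cdot\rangle$ for the standard bilinear form, $\mathbf e_i$ for the standard basis, and $\Lambda_I$ for the projection of $\Lambda$ to the coordinates in $I$. For $n\ge1$, let $\Gamma(n)$ be the normal subgroup of $\GL_d(\Z_p)$ of matrices congruent to $1$ modulo $p^n$. A \emph{Haar matrix} has independent uniform entries in $\Z_p$. Its reduction has full rank with probability greater than $1/4$.

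If $\Lambda\subset\Z_p^d$, then $\Lambda_I$ has index $p^{h_I(\Lambda)}$ in $\Z_p^I$. By Jacobi's identity for complementary minors, the dual lattice $\Lambda^*=A^{-T}\Z_p^d$ satisfies
\begin{equation}\label{eq:dual}
h_{I^c}(\Lambda^*)=h_I(\Lambda)-h_{[d]}(\Lambda).
\end{equation}

\subsection{Windows}
Let $\Lambda=Up^\lambda\Z_p^d$, and let $u_1,\dots,u_d$ be the columns of $U$. For integers $a<b$ we define the \emph{window}
\[
\Lambda[a,b]=p^{-a}\big((\Lambda+p^b\Z_p^d)\cap p^a\Z_p^d\big)=Up^{\mu}\Z_p^d,\qquad \mu_j=\min(\max(\lambda_j-a,0),\,b-a).
\]
Taking a window commutes with the action of $\GL_d(\Z_p)$. The window $\Lambda[a,a+1]$ is the preimage in $\Z_p^d$ of the subspace
\[
F_a=\operatorname{span}(\bar u_j:\lambda_j\le a)\subset\F_p^d.
\]

\begin{lemma}\label{lem:window}
The vector $H(\Lambda)$ determines the spectrum of $\Lambda$ and the entropy vectors of all its windows.
\end{lemma}
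\begin{proof}
The Smith normal form gives $\min_{|I|=k}h_I(\Lambda)=\lambda_1+\dots+\lambda_k$. The maximal minors of $(A_{I\times[d]}\mid p^b\,\mathrm{Id})$ give
\[
h_I(\Lambda+p^b\Z_p^d)=\min_{J\subset I}\big(h_J(\Lambda)+b|I\setminus J|\big).
\]
Duality exchanges sums and intersections, so \eqref{eq:dual} handles the intersection with $p^a\Z_p^d$.
\end{proof}

\section{The entropy map above the threshold}\label{sec:above}

In this section $\lambda$ is any spectrum with $\lambda_1=0$ and $\lambda_d=m\ge2$, and $\Lambda$ has spectrum $\lambda$. The group $\Gamma(m)$ fixes $\Lambda$, so we think of $\Gamma(m-1)$ as changing its last digit. We begin by finding the entropies that can notice such a change.

\begin{definition}
A set $I\subset[d]$ \emph{splits} $\Lambda$ if there are primitive $u,w\in\Z_p^d$ with
\[
u\in\Lambda,\qquad\langle w,\Lambda\rangle\subset p^m\Z_p,\qquad u_I\equiv0\ \text{ and }\ w_{I^c}\equiv0\pmod{p^m}.
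\]
\end{definition}

\begin{lemma}\label{lem:split}
Let $|I|=k$. If $I$ splits $\Lambda$, then $h_I(\Lambda)\ge m+\lambda_1+\dots+\lambda_k$. If it does not, then $h_I(\Lambda')\ge h_I(\Lambda)$ for every $\Lambda'\in\Gamma(m-1)\Lambda$.
\end{lemma}
\begin{proof}
Suppose that $I$ splits $\Lambda$. The vector $u$ has a unit coefficient on some $u_j$ with $\lambda_j=0$, so we may choose $U$ with $u_1=u$. Consider the rows of $Up^\lambda$ indexed by $I$. The first column of this matrix is divisible by $p^m$. Since $w_I$ is primitive, invertible row operations make the first row divisible by $p^m$ too. Column $j$ remains divisible by $p^{\lambda_j}$. Hence each term of each maximal minor has valuation at least $m+\lambda_2+\dots+\lambda_k$.

If no suitable $w$ exists, then $\Z_p^I/\Lambda_I$ has no cyclic factor of order $p^m$. Therefore $\Lambda'_I\subset\Lambda_I+p^{m-1}\Z_p^I=\Lambda_I$. If no suitable $u$ exists, we apply the same argument to $p^m\Lambda^*$ and $I^c$, and use \eqref{eq:dual}.
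\end{proof}

The sets $\emptyset$ and $[d]$ never split $\Lambda$. For $0<k<d$ put
\[
\kappa_k=m+\sum_{j\le k}\lambda_j+\sum_{j>k}(m-\lambda_j),\qquad\text{so that }\ \kappa(\lambda)=\min_k\kappa_k.
\]

\begin{lemma}\label{lem:prob}
A given set $I$ of size $k$ splits the random lattice with spectrum $\lambda$ with probability at most $16p^{-\kappa_k}$.
\end{lemma}
\begin{proof}
At the cost of a factor $4$ we may treat $U_{I\times[d]}$ as a Haar matrix. Denote its columns by $M_j$, and put $M=(M_1,\dots,M_k)$, $a=\lambda_{k+1}$ and $b=m-\lambda_k$. Suppose that $I$ splits $\Lambda$. Let $y$ be the row vector $w_I$. If $a>0$, let $x$ consist of the first $k$ coordinates of $U^{-1}u$; if $a=0$, let $x=\mathbf e_1$. Then $x$ and $y$ are primitive, $p^{\lambda_j}$ divides $x_j$, and
\[
Mx\equiv0\ (p^a),\qquad yM\equiv0\ (p^b),\qquad yMx\equiv0\ (p^m),\qquad yM_j\equiv0\ (p^{m-\lambda_j})\ \text{ for }j>k.
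\]
Since $a+b\ge m$, this system depends only on $x$ modulo $p^a$ and $y$ modulo $p^b$, each up to a unit. There are at most $2p^{a(k-1)-\lambda_1-\dots-\lambda_k}$ classes of $x$ and at most $2p^{b(k-1)}$ classes of $y$. For fixed $x,y$, a change of bases turns both into $\mathbf e_1$. So the system holds with probability
\[
p^{-a(k-1)-b(k-1)-m}\prod_{j>k}p^{-(m-\lambda_j)}.
\]
A union bound gives the result.
\end{proof}

\begin{theorem}\label{thm:above}
Let $m\ge2$, and let $r$ and $r'$ be the multiplicities of $0$ and $m$ in $\lambda$. The random lattice with spectrum $\lambda$ is identifiable with probability at most
\[
32\sum_{k=1}^{d-1}\binom dk p^{-\kappa_k}+p^{3d-rr'}.
\]
\end{theorem}
\begin{proof}
Given $\Lambda$, choose $\Lambda'$ uniformly in $\Omega=\Gamma(m-1)\Lambda$. It has the same law as $\Lambda$. If no set splits either lattice, then $H(\Lambda')=H(\Lambda)$ by Lemma \ref{lem:split}. By Lemma \ref{lem:prob}, the first term bounds the probability that this fails.

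The matrix $1+p^{m-1}E$ fixes $\Lambda$ exactly when $\bar EF_0\subset F_{m-1}$. So $\Omega$ is an affine space of dimension $rr'$ over $\F_p$. The diagonal matrices in $\GL_d(\Z/p^m)$ that preserve $\Omega$ form a group, and those congruent to $1$ modulo $p$ form a subgroup of index at most $p^d$. This subgroup commutes with $\Gamma(m-1)/\Gamma(m)$, so it acts on $\Omega$ by translations. Like every subgroup of $((\Z/p^m)^\times)^d$, it is generated by $2d$ elements. Hence at most $p^{3d}$ points of $\Omega$ have the form $D\Lambda$, which gives the second term.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
We have $\varepsilon d\le\kappa(\lambda)\le(e+1)m$, so $p^m\ge d$ for large $d$. Also $\binom dk\le\binom dr d^{|k-r|}$ and $\kappa_k\ge\kappa(\lambda)+m\max(|k-r|-e,0)$. The sum in Theorem \ref{thm:above} is therefore at most $d^{e+1}p^{-\varepsilon d}$, and $rr'\ge\rho^2d^2$.
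\end{proof}

\begin{example}\label{ex:three}
Let $\lambda$ take each of the values $0,1,2$ exactly $d/3$ times, and let $p\ge11$. Then $\kappa_k\ge d/3$ and $2^dp^{-d/3}$ decays exponentially. So a random lattice can fail to be identifiable even for $m=2$.
\end{example}

\section{Rigidity of rich matrices}\label{sec:rich}

We now fix $e$ and put $C=4e+6$. We shall encode a lattice by a free module together with one linear form for each intermediate entry of its spectrum.

\subsection{Framed codes}
A \emph{framed code} is a direct summand $L\subset\Z_p^d$ of rank $k$, with $\Z_p$-valued linear forms $\xi_1,\dots,\xi_{e_1}$ on $L$ and $\eta_1,\dots,\eta_{e_2}$ on $L^\perp$, where $e_1+e_2\le e$. A bilinear form $\beta\colon\bar L\times\bar L^\perp\to\F_p$ is \emph{trivial} if there is a diagonal matrix $D$ over $\F_p$ with
\[
\beta(u,w)=\langle Du,w\rangle\qquad\text{for all }u\in\ker\bar\xi,\ w\in\ker\bar\eta.
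\]
Here $\ker\bar\xi$ and $\ker\bar\eta$ denote the common kernels.

\begin{definition}
Let $1\le a_j,b_j\le n$. A $k$-subset $B\subset[d]$ is a \emph{witness of depth} $(n;a;b)$ if the projection $\bar L\to\F_p^B$ has a one-dimensional kernel and there are primitive $u\in L$ and $w\in L^\perp$ with
\[
u_B\equiv0\ (p^n),\qquad w_{B^c}\equiv0\ (p^n),\qquad\xi_j(u)\equiv0\ (p^{a_j}),\qquad\eta_j(w)\equiv0\ (p^{b_j}).
\]
The vectors $\bar u,\bar w$ are then unique up to scalars. The witness \emph{detects} $\beta$ if $\beta(\bar u,\bar w)\ne0$. An \emph{$s$-witness} is a witness with all depths equal to $s$.
\end{definition}

Since $\bar u$ and $\bar w$ have disjoint supports, no witness detects a trivial form.

A \emph{base} is a set $B_0$ for which $\bar L\to\F_p^{B_0}$ is bijective. It gives a \emph{chart} $(G,\Xi,\Upsilon)$, that is, three matrices such that
\[
L=\{(x,xG)\},\qquad L^\perp=\{(-Gy,y)\},\qquad\xi=x\Xi,\qquad\eta=\Upsilon y.
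\]
Here $x$ is a row vector indexed by $B_0$ and $y$ is a column vector indexed by $B_0^c$. We view $\Xi$ as extra columns of $G$ and $\Upsilon$ as extra rows. A form $\beta$ becomes a matrix, with value $\bar x\beta\bar y$. The forms $\langle Du,w\rangle$ become the matrices $D_1\bar G+\bar GD_2$ with $D_1,D_2$ diagonal. We identify $B$ with the pair $(P,Q)=(B_0\setminus B,B\setminus B_0)$, and call the corank of $\bar G_{P\times Q}$ the corank of $B$. The distance between two $k$-subsets is
\[
\dist(B,B')=|B\setminus B'|=|P'\setminus P|+|Q\setminus Q'|.
\]
A witness has corank one, and its vectors $x,y$ are left and right kernel vectors of $G_{P\times Q}$ modulo $p^n$.

\subsection{Rich charts}
A chart is \emph{$s$-rich} if $G$ has at least $C$ rows and $C$ columns and the following holds modulo $p^s$. In the matrix formed by any $C$ rows of $G$ together with $\Upsilon$, every possible column occurs. In the matrix formed by any $C$ columns of $G$ together with $\Xi$, every possible row occurs.

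The next lemma is von Staudt's construction in matrix form.

\begin{lemma}\label{lem:staudt}
Let $G$ be a matrix over $\Z/p^s$ with at least three rows and three columns. Assume that every triple occurs as a column in any three rows, and as a row in any three columns. Let $G'$ be a matrix of the same size over a commutative $\Z/p^s$-algebra. Assume that $g'_{ij}$ is a unit whenever $g_{ij}=1$, and that every minor of size at most $3$ which vanishes for $G$ vanishes for $G'$. Then $G'=D_1GD_2$ for invertible diagonal matrices $D_1,D_2$.
\end{lemma}
\begin{proof}
For rows $i,i'$, take a column $j$ with $g_{ij}=g_{i'j}=1$. By the $2\times2$ minors, the ratio $g'_{ij}/g'_{i'j}$ does not depend on $j$. These ratios form a cocycle, since any three rows share a column of ones. So after rescaling we may assume that $g'_{ij}=1$ whenever $g_{ij}=1$.

If $g_{ij}=g_{ij'}$, a row with ones in columns $j,j'$ shows that $g'_{ij}=g'_{ij'}$. The same holds within a column. Equal entries in two different rows are linked by a column that has this value in both rows. Hence $g'_{ij}=\sigma(g_{ij})$ for a function $\sigma$ with $\sigma(0)=0$ and $\sigma(1)=1$. The columns $(1,0,1)$, $(0,1,1)$, $(x,y,x+y)$ in three fixed rows show that $\sigma$ is additive. So $\sigma$ is the structure map of the algebra.
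\end{proof}

\begin{proposition}\label{prop:rich}
Suppose that the chart at $B_0$ is $s$-rich.
\begin{enumerate}
\item[(a)] Every non-trivial form is detected by an $s$-witness within distance $C$ of $B_0$.
\item[(b)] If $D$ is diagonal and $\langle Du,w\rangle=0$ on $\ker\bar\xi\times\ker\bar\eta$, then $D$ is scalar.
\item[(c)] Every subspace of $\F_p^d$ with the same bases as $\bar L$ equals $D\bar L$ for an invertible diagonal matrix $D$.
\end{enumerate}
\end{proposition}
\begin{proof}
We work modulo $p^s$. Let $R_0$ be the set of rows where $\Xi$ vanishes, and $S_0$ the set of columns where $\Upsilon$ vanishes. Call $x$ or $y$ \emph{admissible} if $x\Xi=0$, respectively $\Upsilon y=0$. By richness, any $C$ rows of $G$ contain an identity block in the columns $S_0$. Also, $\Xi$ contains an identity block avoiding any given row. So for each row $i$ there is an admissible $z^{(i)}$ of weight at most $e+1$ with $z^{(i)}_i=1$, and the reductions of the admissible vectors of weight at most $e+1$ span $\ker\bar\xi$. The same is true for columns.

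(a) Suppose that no $s$-witness with $|P|\le C$ detects $\beta$. Subtracting matrices $D_1\bar G+\bar GD_2$ from $\beta$ preserves this assumption. We show in four steps that $\beta$ is trivial.

\emph{Step 1.} Let $x,y$ be admissible, of total weight at most $C$, with $xG=0$ on $\supp y$ and $Gy=0$ on $\supp x$. We claim that $\bar x\beta\bar y=0$. We may assume that both vectors are primitive. Start with $P=\supp x$ and $Q=\supp y$. While the right kernel of $\bar G_{P\times Q}$ is larger than $\F_p\bar y$, richness provides a row that kills $y$ and raises the rank modulo $p$. We add it to $P$, which leaves the left kernel unchanged. Then we add columns in the same way. We end with a square matrix of corank one and size at most $C$. This is an $s$-witness with vectors $x,y$, which proves the claim.

\emph{Step 2.} On $R_0\times S_0$, apply Lemma \ref{lem:staudt} to $G'=\bar G+\epsilon\beta$ over $\F_p[\epsilon]/(\epsilon^2)$. To check the hypothesis, take a square submatrix of size at most $3$ with zero determinant. If its corank modulo $p$ is at least two, its adjugate vanishes modulo $p$. Otherwise it is an $s$-witness, and the minor of $G'$ is a multiple of $\bar x\beta\bar y=0$. The lemma gives $\beta=D_1\bar G+\bar GD_2$ on $R_0\times S_0$. So we may assume that $\beta=0$ there.

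\emph{Step 3.} Let $x$ be admissible with support $P$, where $|P|\le2e+2$. The kernel of $\bar G_{P\times S_0}$ is spanned by reductions of vectors $y$ supported in $S_0$, of weight at most $|P|+1$, with $Gy=0$ on $P$. For such a $y$, choose a row $i\in R_0$ of $G$ that agrees with $xG$ on $\supp y$. Step 1 applies to $(x-\mathbf e_i,y)$, and with Step 2 it gives $\bar x\beta\bar y=0$. Hence
\[
\bar x\beta=c(x)\bar G\quad\text{on }S_0,\qquad\text{with }\supp c(x)\subset\supp x.
\]
Any $2e+2$ rows of $\bar G$ are independent on $S_0$. So $c(x)$ is unique, and it is linear among vectors supported in a common set of size $2e+2$. If $x$ has weight at most $e+1$, then $x-x_iz^{(i)}$ vanishes at $i$, and therefore $c(x)_i=\bar x_i\,c(z^{(i)})_i$. Subtract $D_1\bar G$ from $\beta$, where $(D_1)_{ii}=c(z^{(i)})_i$. Now $\bar x\beta=0$ on $S_0$ for every admissible $x$. Since $D_1$ vanishes on $R_0$, the rows in $R_0$ have not changed. In the same way, and without changing the columns in $S_0$, we arrange that $\beta\bar y=0$ on $R_0$ for every admissible $y$.

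\emph{Step 4.} Let $x,y$ be admissible of weight at most $e+1$. Choose a column $j\in S_0$ that agrees with $Gy$ on $\supp x$. Then choose a row $i\in R_0$ that agrees with $xG$ on $\supp(y-\mathbf e_j)$. Step 1 applies to $(x-\mathbf e_i,y-\mathbf e_j)$, and with Step 3 it gives $\bar x\beta\bar y=0$. So $\beta$ is trivial.

(b) Write $D=\diag(D_1,D_2)$. The hypothesis says that $\bar xD_1\bar G\bar y=\bar x\bar GD_2\bar y$ for admissible $x,y$. The unit entries of $G$ form a connected bipartite graph on $R_0\cup S_0$. So $D$ is constant on this set, and we may assume that it vanishes there. Then $\bar z^{(i)}D_1\bar G=0$ on $S_0$, which forces $(D_1)_{ii}=0$. Likewise $D_2=0$.

(c) Write both subspaces in the chart at $B_0$ and apply Lemma \ref{lem:staudt} over $\F_p$.
\end{proof}

\section{Deep witnesses in random codes}\label{sec:deep}

The following proposition is the heart of the paper.

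\begin{proposition}\label{prop:deep}
Fix $e$ and $\rho,\varepsilon>0$. Suppose that $k,d-k\ge\rho d$ and
\[
\kappa:=n+\sum_ja_j+\sum_jb_j\le\log_p\binom dk-\varepsilon d.
\]
Let $G,\Xi,\Upsilon$ be independent Haar matrices. Then w.o.p. every non-trivial form on the corresponding framed code is detected by a witness of depth $(n;a;b)$.
\end{proposition}

There are up to $p^{d^2}$ forms, while a second moment estimate for one form only gives a failure probability of $p^{-cd}$. We bridge this gap with many more than $d$ independent trials. Each trial relies on the following version of Hensel's lemma.

\begin{lemma}\label{lem:hensel}
Let $F=(F_1,\dots,F_h)$ be rational functions over $\Z_p$ in $N$ variables, whose denominators are units at $z_0\in\Z_p^N$. Suppose that the image of $dF(z_0)$ contains $p^\tau\Z_p^h$. If $z$ is uniform in $z_0+p^{\tau+1}\Z_p^N$, then the law of $F(z)$ is invariant under translation by $p^{2\tau+1}\Z_p^h$.
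\end{lemma}
\begin{proof}
Choose an integral matrix $R$ with $dF(z_0)R=p^\tau\mathrm{Id}$. Taylor expansion gives
\[
F(z+p^{\tau+1}Rv)=F(z)+p^{2\tau+1}\big(v+p\,g_z(v)\big),
\]
where $g_z$ is a convergent power series with integral coefficients. The map $v\mapsto v+pg_z(v)$ is an isometry of $\Z_p^h$, so it preserves Haar measure. Now take $v$ uniform and independent of $z$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:deep}]
We use the parameters
\[
\ell=\lfloor(\log d)^{0.6}\rfloor,\quad y_0=\lfloor(\log d)^{0.7}\rfloor,\quad z_0=\lfloor d(\log d)^{-0.8}\rfloor,\quad t=\lfloor(\log d)^{0.95}\rfloor,\quad s=5t.
\]
They are chosen so that
\begin{equation}\label{eq:par}
\frac{\ell^2}{\log d},\quad\frac{ty_0}{\ell\log d},\quad\frac{tz_0}{d},\quad\frac{d}{y_0z_0}\quad\text{all tend to infinity.}
\end{equation}
Since $p^s=d^{o(1)}$, a Haar chart with between $\rho d/2$ and $d$ rows and columns fails to be $s$-rich with probability at most
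\begin{equation}\label{eq:rich}
2d^Cp^{s(C+e)}\big(1-p^{-s(C+e)}\big)^{\rho d/2}\le\exp(-\sqrt d).
\end{equation}
We shall also use that a ball of radius $j$ for $\dist$ has at most $d^{2j}$ points.

\emph{Step 1: blocks.} Fix a small $\delta>0$. A \emph{corner} consists of $\lfloor\delta d\rfloor$ rows and $\lfloor\delta d\rfloor$ columns of $G$. Take $2C+1$ corners, no two of which share a row or a column. By \eqref{eq:rich} and Proposition \ref{prop:rich}(a), w.o.p. every non-trivial form is detected by an $s$-witness that avoids the rows and columns of one of them. So we fix one corner, and call the rows and columns outside it \emph{ordinary}. It suffices to treat the forms that are detected by an $s$-witness in the ordinary rows and columns. We call these forms \emph{visible}.

Cut the rows of the corner into sets $Y$ of size $y_0$ and its columns into sets $Z$ of size $z_0$, discarding remainders. By \eqref{eq:par}, the number $g$ of \emph{blocks} $\gamma=Y\times Z$ satisfies $g/d\to\infty$. Let $\mathcal C_\gamma$ be the framed code whose chart keeps only the ordinary rows and columns and those of $\gamma$. Its witnesses are the witnesses $(P,Q)$ of the whole code that lie in these rows and columns. In particular, a visible form restricts to a non-trivial form on every $\mathcal C_\gamma$.

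Let $\mathcal B_\gamma$ be the set of pairs $(P,Q)$ of $\mathcal C_\gamma$ with $Y\subset P$ and $Z\subset Q$. By Stirling's formula, if $\delta$ is small enough then for large $d$
\begin{equation}\label{eq:N}
N:=|\mathcal B_\gamma|=\binom{d-2\lfloor\delta d\rfloor}{k-\lfloor\delta d\rfloor+y_0-z_0}\ge\binom dk p^{-\varepsilon d/2}\ge p^{\kappa+\varepsilon d/2}.
\end{equation}
Let $\Ncal_\gamma$ be the set of pairs of $\mathcal C_\gamma$ within distance $\ell+C$ of $\mathcal B_\gamma$. Then $|\Ncal_\gamma|\le Nd^{2\ell+2C}$, and each member uses all but at most $\ell+C$ elements of $Y$ and of $Z$.

\emph{Step 2: local equations.} Let $B=(P,Q)\in\Ncal_\gamma$ have corank one. Choose $i_0\in P$ and $j_0\in Q$, as a function of $\bar G_{P\times Q}$, so that $M=G_{(P-i_0)\times(Q-j_0)}$ is invertible over $\Z_p$. Write
\[
\begin{pmatrix}G_{P\times Q}&\Xi_P\\ \Upsilon_Q&0\end{pmatrix}=\begin{pmatrix}M&M_1\\ M_2&M_3\end{pmatrix},\qquad X=\begin{pmatrix}-M_2M^{-1}&\mathrm{Id}\end{pmatrix},\qquad W=\begin{pmatrix}-M^{-1}M_1\\ \mathrm{Id}\end{pmatrix}.
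\]
We extend $X$ and $W$ by zero to the remaining indices. Let $x_B$ be row $i_0$ of $X$, let $y_B$ be column $j_0$ of $W$, and put
\[
f_B=(x_BGy_B,\ x_B\Xi,\ \Upsilon y_B)\in\Z_p^h,\qquad h=1+e_1+e_2.
\]
Modulo any power of $p$, a left or right kernel vector of $G_{P\times Q}$ is a multiple of $x_B$ or $y_B$. So $B$ is a witness of depth $(n;a;b)$ exactly when the coordinates of $f_B$ are divisible by $p^n,p^{a_j},p^{b_j}$. Let $\mathcal L$ be the subgroup of $p^s\Z_p^h$ cut out by these conditions, and let $1/\varrho\le p^\kappa$ be its index.

The coordinates of $f_B$ are entries of the Schur complement $M_3-M_2M^{-1}M_1$. The differential of this complement with respect to the block $\gamma$ is $\Delta\mapsto X_Y\Delta W_Z$, where $X_Y$ consists of the columns $Y$ of $X$ and $W_Z$ of the rows $Z$ of $W$.

Call a family of vectors \emph{$t$-free} if no combination with a primitive coefficient vector vanishes modulo $p^t$. A matrix with $t$-free rows has an integral right inverse up to the factor $p^t$, and similarly for columns. We say that a pair $B$ of corank one is \emph{regular} if the rows of $X_Y$ are $t$-free and the columns of $W_Z$ are $t$-free.

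If the first condition fails, then for some $j_0$ there is a primitive vector modulo $p^t$, indexed by $P\setminus Y$ and the rows of $\Upsilon$, that kills the columns $Q-j_0$. By a union bound this has probability at most $d\,p^{t(|P\setminus Y|+e)-t(|Q|-1)}$. The second condition is similar. So for large $d$,
\begin{equation}\label{eq:reg}
\Prob(B\text{ has corank one and is not regular})\le2d\,p^{-ty_0/2}.
\end{equation}

\emph{Step 3: many $s$-witnesses.} Put $T=Nd^{-2\ell-2C-1}$. We claim that w.o.p., for every block $\gamma$, every visible form is detected by at least $T$ regular $s$-witnesses in $\Ncal_\gamma$.

A uniform square matrix over $\F_p$ has corank at least $\ell$ with probability at most $4p^{-\ell^2}$, by a union bound over the $\ell$-dimensional subspaces. By Markov's inequality and \eqref{eq:par}, w.o.p. half of the members of $\mathcal B_\gamma$ have corank at most $\ell$. Each of these is within distance $\ell$ of a base of $\mathcal C_\gamma$. So at least $Nd^{-2\ell}/2$ bases lie within distance $\ell$ of $\mathcal B_\gamma$.

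Call a member of $\Ncal_\gamma$ \emph{bad} if it is a base of $\mathcal C_\gamma$ whose chart is not $s$-rich, or if it has corank one and is not regular. A change of chart is injective on triples of matrices modulo $p^s$, so \eqref{eq:rich} bounds the probability of the first case. By \eqref{eq:reg}, \eqref{eq:par} and Markov's inequality, w.o.p. at most $T$ members are bad.

On these two events, at least $Nd^{-2\ell}/4$ of the bases above have $s$-rich charts. By Proposition \ref{prop:rich}(a), a visible form is detected by an $s$-witness within distance $C$ of each of them. This gives at least $Nd^{-2\ell-2C}/4\ge2T$ distinct witnesses in $\Ncal_\gamma$, and at least $T$ of them are regular. There are fewer than $d^2$ blocks, so the claim follows.

\emph{Step 4: distant pairs.} Call $\gamma$ \emph{separated} if the columns of $(W_Z\mid W'_Z)$ are $t$-free for all $B,B'\in\Ncal_\gamma$ of corank one with $\dist(B,B')\ge z_0$. We claim that w.o.p. every block is separated.

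Suppose that this fails for $B,B'$. After exchanging them if necessary, there are primitive vectors $y,y'$ modulo $p^t$ with the following properties. They are supported on $Q$, respectively $Q'$, together with the columns of $\Xi$. They are killed by the rows $P-i_0$, respectively $P'-i_0'$, of $(G\mid\Xi)$. Finally, $y'=\nu y$ on $Z$ for some scalar $\nu$.

Let $j\in[0,t]$ be maximal such that $y'\equiv\nu'y\pmod{p^j}$ for some scalar $\nu'$. Then $p^j$ divides $y$ on $Q\setminus Q'$. Choosing $\nu,\nu',y,y'$ in this order, we see that the number of pairs $(y,y')$ with a given $j$ is at most
\[
p^{2t}\cdot p^{t(|Q|+e)-j|Q\setminus Q'|}\cdot p^{(t-j)(|Q'\setminus Z|+e)}.
\]
A uniform row kills a given one of $y,y'$ with probability $p^{-t}$, and both with probability $p^{-2t+j}$. So for given $i_0,i_0'$, the probability that a given pair is killed as required is at most $p^{-t(|P|+|P'|-2)+j|P\cap P'|}$. The product of the two bounds is
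\[
p^{(2e+4)t-j\dist(B,B')-(t-j)|Q'\cap Z|}\le p^{(2e+4)t-tz_0/2}.
\]
There are at most $d^54^d$ choices of $\gamma,B,B',i_0,i_0',j$, so the claim follows from \eqref{eq:par}.

\emph{Step 5: independent trials.} Fix a matrix $\beta$ over $\F_p$. Let $\mathcal E_\gamma$ be the event that $\gamma$ is separated, that at least $T$ regular $s$-witnesses in $\Ncal_\gamma$ detect $\beta$, and that no witness of depth $(n;a;b)$ in $\Ncal_\gamma$ does. This event depends only on $\mathcal C_\gamma$. We condition on $\Xi$, on $\Upsilon$ and on all entries of $G$ outside the blocks. The events $\mathcal E_\gamma$ are then independent.

To estimate one of them, condition further on the entries of $\gamma$ modulo $p^{2t+1}$. This determines whether $\gamma$ is separated, and we may assume that it is. It also determines the set $\mathcal M$ of regular $B\in\Ncal_\gamma$ with $\bar x_B\beta\bar y_B\ne0$. For $B\in\mathcal M$ put
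\[
\zeta_B=\mathbf 1[f_B\in\mathcal L]-\varrho\,\mathbf 1[f_B\in p^s\Z_p^h].
\]
As a function of $f_B$, this has mean zero on every coset of $p^s\Z_p^h$, and $|\zeta_B|\le1$.

By regularity, the image of $df_B$ contains $p^{2t}\Z_p^h$. Since $s\ge4t+1$, Lemma \ref{lem:hensel} gives $\mathbb E|\zeta_B|\le2\varrho$. If $B,B'\in\mathcal M$ are at distance at least $z_0$, separation gives an integral matrix $S$ with $SW_Z=p^t\mathrm{Id}$ and $SW'_Z=0$, and another with the roles exchanged. Together with regularity, this shows that the image of $d(f_B,f_{B'})$ contains $p^{2t}\Z_p^{2h}$. So $\mathbb E\,\zeta_B\zeta_{B'}=0$ by Lemma \ref{lem:hensel}. A ball of radius $z_0=o(d)$ has $p^{o(d)}$ points, and therefore
\[
\mathbb E\Big(\sum_{B\in\mathcal M}\zeta_B\Big)^2\le\varrho N p^{o(d)}.
\]
On $\mathcal E_\gamma$ the sum is at most $-\varrho T$, and $T=Np^{-o(d)}$. By Chebyshev's inequality and \eqref{eq:N}, the conditional probability of $\mathcal E_\gamma$ is at most $p^{\kappa+o(d)}/N\le p^{-\varepsilon d/3}$.

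Thus all the $\mathcal E_\gamma$ occur with probability at most $p^{-\varepsilon dg/3}$, which is at most $p^{-2d^2}$ for large $d$. There are at most $p^{d^2}$ matrices $\beta$. So w.o.p., for every $\beta$ some $\mathcal E_\gamma$ fails. By Steps 3 and 4, for a visible $\beta$ this means that a witness of depth $(n;a;b)$ detects it.
\end{proof}

\section{The entropy map below the threshold}\label{sec:below}

\subsection{Prescribed spectrum}
We first remove the choice of a chart. A \emph{uniform framed code} has a $\GL_d(\Z_p)$-invariant module $L$. Given $L$, its families $\xi$ and $\eta$ are independent, and uniform among the families with linearly independent reductions.

\begin{lemma}\label{lem:chart}
Let $k,d-k\ge\rho d$. Suppose that a property of framed codes is invariant under permuting coordinates and holds w.o.p. for a Haar chart. Then it holds w.o.p. for a uniform framed code. In particular, a uniform framed code has a $1$-rich chart w.o.p.
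\end{lemma}
\begin{proof}
The expected number of non-zero vectors of $\bar L$ vanishing on $[k+j]$ is at most $p^{-j}$. So is the expected number of non-zero vectors of $\bar L^\perp$ supported in $[k-j]$. Hence, except with probability $2p^{-j}$, one of the at most $4^j$ sets between $[k-j]$ and $[k+j]$ is a base. Given that a fixed set is a base, its chart has density at most $16$ with respect to Haar measure. Take $j=\lceil c\log d\rceil$ with $c$ arbitrary. The last statement follows from \eqref{eq:rich}.
\end{proof}

\begin{proposition}\label{prop:digit}
Under the hypotheses of Theorem \ref{thm:main}(a), with $m\ge2$, the following holds w.o.p. If $E$ is a matrix over $\Z_p$ and $H((1+p^{m-1}E)\Lambda)=H(\Lambda)$, then $(\bar E-D)F_0\subset F_{m-1}$ for some diagonal matrix $D$ over $\F_p$.
\end{proposition}
\begin{proof}
Let $k$ be the number of $j$ with $\lambda_j\le m/2$, and let $L$ be spanned by $u_1,\dots,u_k$. For $0<\lambda_j\le m/2$, let $\xi_j$ be the coefficient of $u_j$ and put $a_j=\lambda_j$. For $m/2<\lambda_j<m$, let $\eta_j=\langle\cdot,u_j\rangle$ and put $b_j=m-\lambda_j$. This is a uniform framed code, with
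\begin{equation}\label{eq:ker}
\ker\bar\xi=F_0,\qquad\ker\bar\eta=F_{m-1}^\perp,\qquad m+\sum a_j+\sum b_j=\kappa(\lambda).
\end{equation}
Since $|k-r|\le e$, Proposition \ref{prop:deep} and Lemma \ref{lem:chart} apply with $\varepsilon/2$ in place of $\varepsilon$.

If there is no such $D$, then $\beta(u,w)=\langle\bar Eu,w\rangle$ is non-trivial. So it is detected by a witness $B$ of depth $(m;a;b)$, with vectors $u,w$. The conditions on $\xi$ and $\eta$ say that $u\in\Lambda$ and $\langle w,\Lambda\rangle\subset p^m\Z_p$. Thus $B$ splits $\Lambda$, and Lemma \ref{lem:split} gives $h_B(\Lambda)\ge m+\lambda_1+\dots+\lambda_k$.

On the other hand, $U_{B\times[k]}$ has determinant divisible by $p^m$, and corank one modulo $p$. Its adjugate modulo $p$ is a non-zero multiple of the product of its two kernel vectors. So $U'=(1+p^{m-1}E)U$ satisfies
\[
\det U'_{B\times[k]}\equiv c\,p^{m-1}\langle Eu,w\rangle\not\equiv0\pmod{p^m}
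\]
for a unit $c$. By \eqref{eq:h}, $h_B((1+p^{m-1}E)\Lambda)\le m-1+\lambda_1+\dots+\lambda_k$. So the entropy vectors differ.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Passing to a window $\Lambda[a,b]$ with $0\le a<b\le m$ increases neither $\kappa$ nor the number of intermediate entries. It does not decrease the two extreme multiplicities, and it changes $r$ by at most $e$. As $m\le d$, there are at most $d^2$ windows. So w.o.p. the following statements all hold.
\begin{enumerate}
\item[(i)] The conclusion of Proposition \ref{prop:digit} holds for every window with $b-a\ge2$.
\item[(ii)] Every diagonal matrix $D$ with $DF_0\subset F_{m-1}$ is scalar.
\item[(iii)] For $0\le a<m$, the bases of $F_a$ determine it up to an invertible diagonal matrix.
\end{enumerate}
Here (ii) and (iii) come from Lemma \ref{lem:chart} and Proposition \ref{prop:rich}(b),(c). For (ii) we use the framed code of \eqref{eq:ker}, which is also defined for $m=1$.

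Let $H(\Lambda')=H(\Lambda)$. By Lemma \ref{lem:window}, we can write $\Lambda'=U'p^\lambda\Z_p^d$, and corresponding windows of $\Lambda$ and $\Lambda'$ have equal entropy vectors. We show by induction on $n=1,\dots,m$ that $\Lambda'\in\Gamma(n)\Lambda$, after multiplying $\Lambda'$ by a diagonal matrix of units. Since $\Gamma(m)$ fixes $\Lambda$, this proves the theorem.

The entropy vector of $\Lambda[a,a+1]$ determines the bases of $F_a$. By (iii), the subspaces attached to $\Lambda'$ are $F'_a=D_aF_a$. From $F'_0\subset F'_a$ and (ii) we see that $D_a^{-1}D_0$ is scalar. After rescaling, $F'_a=F_a$ for all $a$. Then $\bar U^{-1}\bar U'$ is block upper triangular, and a block upper triangular lift $V$ fixes $p^\lambda\Z_p^d$. So $\Lambda'=U'V^{-1}U^{-1}\Lambda\in\Gamma(1)\Lambda$.

Now let $\Lambda'=(1+p^nE)\Lambda$ with $1\le n<m$. For $0\le a<m-n$, apply (i) to the window $[a,a+n+1]$. It gives a diagonal matrix $D_a$ with $(\bar E-D_a)F_a\subset F_{a+n}$. Then $(D_a-D_0)F_0\subset F_{m-1}$, so $D_a-D_0$ is scalar by (ii). Multiply $\Lambda'$ by $1-p^n\tilde D_0$, where $\tilde D_0$ is a diagonal lift of $D_0$. We may then assume that $\bar EF_a\subset F_{a+n}$ for all $a$. Lift $\bar E$ to a matrix $E_1$ that sends each $u_j$ into the span of the $u_i$ with $\lambda_i\le\lambda_j+n$. Then $p^nE_1\Lambda\subset\Lambda$, so $1+p^nE_1$, which has unit determinant, fixes $\Lambda$. Hence
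\[
\Lambda'=(1+p^nE)(1+p^nE_1)^{-1}\Lambda\in\Gamma(n+1)\Lambda.\qedhere
\]
\end{proof}

\begin{remark}
Theorem \ref{thm:main}(a) also gives information about arbitrary spectra. By Lemma \ref{lem:window}, if a window of the random lattice satisfies its hypotheses, then w.o.p. $H(\Lambda)$ determines that window up to a diagonal matrix of units.
\end{remark}

\subsection{Uniformly random lattices}
It remains to find the spectrum of a typical lattice.

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
Given its spectrum $\lambda$, the lattice $\Lambda$ is the random lattice with that spectrum. By \cite[Chapter V, (2.9)]{Mac}, the number of lattices with spectrum $\lambda$ is
\begin{equation}\label{eq:count}
p^{\sum_j(2j-d-1)\lambda_j}\,\frac{\psi_d}{\prod_a\psi_{n_a}},\qquad\psi_n=\prod_{i=1}^n(1-p^{-i})\in(\tfrac14,1],
\end{equation}
where $n_a$ is the multiplicity of $a$ in $\lambda$. Put $\delta_j=\lambda_j$ for $j<(d+1)/2$ and $\delta_j=m-\lambda_j$ for $j>(d+1)/2$. When $d$ is odd, one entry $g=\lambda_{(d+1)/2}$ is left over, and it does not appear in the exponent of \eqref{eq:count}.

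The spectrum takes at most $3+\#\{j:\delta_j>0\}$ distinct values. So, after removing a factor that depends only on $d$ and $m$, the weight \eqref{eq:count} is at most
\[
64\prod_{j:\,\delta_j>0}4p^{-|2j-d-1|\delta_j},
\]
and it is at least $1$ when all $\delta_j$ vanish. For odd $d$, both bounds hold for each of the $m+1$ values of $g$. Summing geometric series, we find that the expectation of $(3/2)^{\sum\delta_j}$ is bounded independently of $d$ and $m$. Hence $\Prob(\sum\delta_j\ge e)\to0$ as $e\to\infty$, uniformly in $d$ and $m$.

Fix $e$ and suppose that $\sum\delta_j<e$. Then $\lambda$ has at most $e$ intermediate entries and $r=d/2+O(1)$. So Theorem \ref{thm:main} applies, with $\log_p\binom dr=d\log_p2+o(d)$. For even $d$ we have $\kappa(\lambda)=m+O(1)$, which gives the first limit. For odd $d$ we have
\[
\kappa(\lambda)=m+\min(g,m-g)+O(1).
\]
This settles the case $\theta=0$. If $\theta>0$, then $m\to\infty$. Given the $\delta_j$, the weight \eqref{eq:count} is constant for $e\le g\le m-e$, and it changes by a bounded factor for the other possible values of $g$. So $\min(g,m-g)/m$ converges in law to a uniform variable $V$ on $[0,\frac12]$. The probability of identifiability tends to $\Prob(\theta(1+V)<1)$, which is the second limit.
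\end{proof}

Our results leave two natural cases open.

\begin{problem}
Find the threshold when the number of intermediate entries of the spectrum is proportional to $d$, as in Example \ref{ex:three}.
\end{problem}

\begin{problem}
For even $d$, determine the width of the transition at $\theta=1$. Is it $O(\log d)$ in $m$?
\end{problem}

\section{Conclusion}
Over the reals, the entropies always determine a centered non-degenerate Gaussian up to signs. Over $\Q_p$ they determine a uniformly random Gaussian in high dimension up to units, provided that its depth $m$ is below an explicit multiple of the dimension. For the spectra treated here, recovery breaks down, to first order, at the point where the last splitting set disappears. In odd dimension the middle elementary divisor of a random lattice is asymptotically uniform, and this spreads the transition over an interval.

\end{document}
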